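\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Op}{{\rm Op}}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{{\cal E}}

\begin{document}

\title{Mixing Quantum Maps Without Level Repulsion:\\
Counterexamples to the Noise-Averaged\\ Bohigas-Giannoni-Schmit Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zirnbauer conjectured that a quantized mixing map acquires Wigner-Dyson
pair correlations when averaged over a finite elliptic family of
Hamiltonian perturbations of variance $\hbar^\alpha$, $0<\alpha<1$. The
conjecture is disproved. In an explicit family of real-analytic mixing
maps of the two-torus, of zero entropy, level repulsion is absent for
\emph{every} such noise. For generic noise all limits of the level process
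have Poisson pair correlation. With the standard quantization this happens
for a residual set of maps in the family, along a subsequence of
dimensions. Two hyperbolic examples concern the zero mode approximation.
An Anosov map of the six-torus with a particular elliptic noise has the
conjectured mass gap, although almost all its levels are degenerate. For
cat maps the averaged generating function diverges, for every noise, along
a set of dimensions of density one.
\end{abstract}

\section{Introduction}

The conjecture of Bohigas, Giannoni and Schmit \cite{bgs} assigns
Wigner-Dyson statistics to quantum systems with a chaotic classical limit.
It cannot hold for each such system, as the quantized cat maps show
\cite{keating}. Starting from the field theory of Andreev et al.\
\cite{aasa}, Zirnbauer \cite{z1,z2} proposed a precise version, in which
the exceptions are removed by a weak noise. Let $U$ quantize a symplectic
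map $\chi$ on a Hilbert space of dimension $N$. Fix smooth real
Hamiltonians $X_1,\dots,X_r$, with vector fields $\Xi_k$ and quantizations
$\Op(X_k)$, and put
\begin{equation}\label{noise}
U_\xi=\exp\Big(\frac i\hbar\sum_{k=1}^r\xi^k\,\Op(X_k)\Big)\,U ,
\end{equation}
where the $\xi^k$ are independent centered Gaussians of variance
$\epsilon$. The hypotheses are that (i) $\chi$ is mixing, (ii)
$\sum\Xi_k^2$ is elliptic, and (iii) $\epsilon=\hbar^\alpha$ with
$0<\alpha<1$. The conjectured conclusion is that the expected two-level
correlation function satisfies
\begin{equation}\label{conj}
E\,R_2(s)\longrightarrow\delta(s)-\frac{\sin^2\pi s}{\pi^2s^2}.
\end{equation}
The argument for it has two steps. The noise should open a mass gap in the
$\sigma$ model produced by the color-flavor transformation. The gap should
then justify the zero mode approximation for a generating function
$\hat\Omega$, from which (\ref{conj}) is derived.

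The main point of this paper is that (\ref{conj}) is false, and that no
better choice of the $X_k$ or of $\alpha$ repairs it. I exhibit
real-analytic mixing maps of $\T^2$ for which, along a sequence of
dimensions independent of the noise, every ensemble satisfying (ii) and
(iii) has at least as many close pairs of levels as a Poisson process
(Theorem~\ref{main}). These maps have zero entropy.

The second point is that the argument fails for Anosov maps too. One such
map of $\T^6$, with a noise whose generator is the Laplacian, has a full
mass gap and violates (\ref{conj}) (Theorem~\ref{gap}). For cat maps of
$\T^2$ and any noise, $E\hat\Omega$ diverges along almost all dimensions
(Theorem~\ref{omega}). Whether (\ref{conj}) holds for Anosov maps with
generic noise is not decided here.

The earlier exceptions known to me do not address this ensemble. Cat maps
and skew translations \cite{mr,bh} were treated without noise, and the
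latter are not mixing. The pseudo-symmetries of Keating and Mezzadri
\cite{km} require special perturbations. The averaging scheme was examined
further by Nonnenmacher and Zirnbauer \cite{nz}, who regarded it as a good
candidate for universality. Recent rigorous work on randomly perturbed
Anosov systems \cite{moy} concerns smoothed counting functions.

Several ingredients of the proof are borrowed. The flow is of a type found
by Oxtoby \cite{oxtoby}, and it mixes by a theorem of Kochergin
\cite{koch}. Quasimodes on nonresonant tori are classical \cite{cdv}, and
the velocities of their eigenvalues were exploited by Gomes and Hassell
\cite{gh}. Poisson pair correlation on average over parameters was
obtained for integrable maps by Zelditch \cite{zelditch}; see also
\cite{rs}. The last step adapts Davidson's argument for stationary line
processes \cite{davidson}.

\section{A Mixing Map Without Level Repulsion}

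The mechanism is elementary. If two eigenphases move with different
constant velocities as a parameter varies, their difference is
equidistributed on the circle, and they do not repel. I need a mixing map
whose levels move in this way under an arbitrary noise, even though the
exponent in (\ref{noise}) has the large norm $\hbar^{\alpha/2-1}$.

Write $e(t)=e^{2\pi it}$, and let $e(\vartheta_1),\dots,e(\vartheta_N)$ be
the eigenvalues of $U_\xi$. For $f\in C_c(\R)$ the two-level function is
\[
R_2[f]=\frac1N\sum_{j,j'}\sum_{l\in\Z}
f\big(N(\vartheta_j-\vartheta_{j'}+l)\big)-\int f .
\]
The \emph{level process} consists of the points $N(\vartheta_j+u+l)$,
$l\in\Z$, where $u$ is uniform on $[0,1]$ and independent of $\xi$. It is
stationary with intensity one, so these processes form a tight family. The
\emph{pair measure} of a point process is its second factorial moment
measure. For the Poisson process it is $dx\,dx'$.

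On $\T^2=\R^2/\Z^2$ let $\chi_\beta$ be the time-one map of the flow
\begin{equation}\label{flow}
\dot q=1-\cos2\pi p,\qquad \dot p=-\beta\,(1-\cos2\pi q),\qquad 1<\beta<2 .
\end{equation}
The flow preserves area, and its only rest point is the origin. It has the
multivalued Hamiltonian
\[
H_\beta=\beta F(q)+F(p),\qquad F(t)=t-\frac{\sin2\pi t}{2\pi}.
\]

I use Weyl quantization with $2\pi\hbar N=1$ \cite{bdb}. For $k\in\Z^2$ put
$T_k=e(k_1\hat q+k_2\hat p)$, and let $\Op(f)=\sum\hat f(k)T_k$. The
$C^*$-algebra that the $T_k$ generate on $L^2(\R)$ is represented on the
$N$-dimensional space ${\cal H}_N$ of states periodic in $q$ and $p$.
Identities and norm bounds therefore pass from $L^2(\R)$ to ${\cal H}_N$.
For $m\in\Z^2$ the operator
\begin{equation}\label{quant}
U=e\big(-m_1F(\hat q)-m_2F(\hat p)\big)
\end{equation}
belongs to this algebra, being $T_{-m}$ times a Dyson series in periodic
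observables. It equals $\exp(-i\hat H_\beta/\hbar)$ if $m=N(\beta,1)$, and
in general
\[
U^{-1}\Op(f)U=\Op(f\circ\chi_\beta)+O\big(N^{-2}+|m/N-(\beta,1)|\big).
\]
So (\ref{quant}) quantizes $\chi_\beta$ whenever $m/N\to(\beta,1)$. The
\emph{standard} choice, as in \cite{mr}, is the integer vector nearest to
$N(\beta,1)$. Write $m=\nu\,(a,b)$ with $a,b$ positive and coprime.
Finally, put
\[
\Lambda_\beta(X)=\beta^{-1/3}\partial_qX(0)+\partial_pX(0).
\]

\begin{theorem}\label{main}
There is a function $N_0(b)$ with the following property. Let
$\beta\in(1,2)$ be irrational. Then $\chi_\beta$ is mixing. Let
$N\to\infty$ along a sequence on which $m/N\to(\beta,1)$ and $N\ge
N_0(b)$. Take any noise satisfying {\rm(ii)} and {\rm(iii)}.
\begin{itemize}
\item[\rm(a)] Every limit in law of the level process has intensity one,
and its pair measure is at least $dx\,dx'$. In particular, for
$0\le f\in C_c(\R)$,
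\[
\liminf E\,R_2[f]\ \ge\ f(0),
\]
which contradicts {\rm(\ref{conj})}.
\item[\rm(b)] Suppose that some linear combination $X$ of the $X_k$ has
$X(0)=\int X$ and $\Lambda_\beta(X)\ne0$. Then the pair measure of every
limit is exactly $dx\,dx'$.
\end{itemize}
\end{theorem}

Four comments explain the scope of the statement.

\begin{enumerate}
\item The theorem applies to the standard quantization for a dense
$G_\delta$ set of $\beta$. For each $b$ choose a multiple $N_b\ge N_0(b)$
of $b$. Take the irrational $\beta$ for which
$|\beta-a/b|<\exp(-N_b)$ holds for infinitely many reduced fractions. At
$N=N_b$ the standard vector is $m=(N/b)(a,b)$. Along this sequence the
rounding error $|m/N-(\beta,1)|$ is less than $\exp(-N)$.
\item If a slowly vanishing error in Egorov's theorem is accepted, the
theorem applies to every irrational $\beta$ and to the full sequence of
dimensions. Let $a/b\to\beta$ so slowly that $N\ge\max(N_0(b),b^2)$, and
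put $\nu=\lfloor N/b\rfloor$.
\item The condition in (b) holds on an open dense set of families when
$r\ge2$. It holds whenever $\sin2\pi q$ is among the $X_k$. No claim is made
about correlations of three or more levels.
\item In \cite{z2} the quantum map is also asked to have no symmetries.
Here the $X_k$ are arbitrary and need respect none. Moreover, the proof
uses the randomness of only one linear combination of the $\xi^k$. The
others may be frozen at any values of size at most $\sqrt\epsilon$, so a
deterministic symmetry-breaking term can be included in (\ref{noise}).
\end{enumerate}

\section{Integrable Approximants}

In this section $a$ and $b$ are fixed, with $b<a<2b$, and $N\to\infty$.
Put $\lambda=\nu b/N$ and assume $\lambda\in[1/2,2]$. Let $\chi$ be the
time-$\lambda$ map of $H_{a/b}$. Set
\[
\delta=\sqrt\epsilon,\qquad K=\lceil5/\alpha\rceil,\qquad
{\cal B}=\{\xi:\ \max_k|\xi^k|\le\delta\log N\}.
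\]
Constants may depend on $a$ and $b$. They are uniform in $\lambda$ and over
all \emph{tame} noises, meaning those with
\[
r\le b,\qquad 1/b\le\alpha\le1-1/b,\qquad \|X_k\|_{C^{d(K)}}\le b .
\]
Here $d(K)$ is the finite number of derivatives used in the proof of
Lemma~\ref{normal}. It depends on $K$ only. Thus any given noise is tame
once $b$ is large.

\paragraph{Calculus.}
Let $\{f,g\}=\partial_pf\,\partial_qg-\partial_qf\,\partial_pg$. Expanding
the phase in $T_kT_l=e\big((k_2l_1-k_1l_2)/2N\big)T_{k+l}$ gives
\begin{align}
\Op(f)\Op(g)&=\Op\Big(fg+\frac{\{f,g\}}{4\pi iN}\Big)+O(N^{-2}),\label{prod}\\
2\pi iN\,[\Op(f),\Op(g)]&=\Op(\{f,g\})+O(N^{-2}).\label{comm}
\end{align}
Also $N^{-1}{\rm Tr}\,\Op(f)=\int f+O(N^{-2})$. The errors are in operator
norm and are controlled by $C^6$ norms. Those in (\ref{prod}) and
(\ref{comm}) vanish if $f$ is linear. Duhamel's formula turns (\ref{comm})
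into Egorov's theorem with error $O(N^{-2})$. This applies to $U$ and
$\chi$. It also applies to
\[
\Ex(f)=e(N\Op(f))=\exp(i\,\Op(f)/\hbar)
\]
and the flow $\Phi^s_f$ of $f$, in the form
$\Ex(sf)\Op(g)\Ex(-sf)=\Op(g\circ\Phi_f^s)+O(N^{-2})$ for $|s|\le1$.

The function $h=aF(q)+bF(p)$ is well defined modulo one and is conserved by
$\chi$. Its quantum counterpart is $W=e(\hat h)$, and $U=W^{-\nu}$. Since
$\{h,e(th)\}=0$, formula (\ref{prod}) on $L^2(\R)$ shows that
$e(-t\hat h)\Op(e(th))$ has $t$-derivative $O((1+|t|)^cN^{-2})$, with $c$
absolute. For smooth $G$ on $\R/\Z$ it follows that
\begin{equation}\label{func}
G(\hat h):=\sum_k\hat G(k)W^k=\Op(G\circ h)+O\big(N^{-2}\|G\|_{C^{c'}}\big),
\end{equation}
with $c'$ absolute.

Since $F$ is a homeomorphism of the circle and $a,b$ are coprime, each
level set of $h$ is a circle. Those with $0<h<1$ are periodic orbits. The
period $T(h)$ is analytic and tends to infinity at $h=0$, so it is not
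constant. Let $I(h)=b^{-1}\int_0^hT$ be the area between the levels $0$ and
$h$. Choose a smooth angle $\phi\in\R/\Z$ with $\{I,\phi\}=1$. Then
\[
\chi(h,\phi)=(h,\phi+\omega(h)),\qquad\omega=\lambda/T .
\]
Write $\bar X(h)$ for the mean of $X$ over $\phi$. Let $e(h_j)$, with
$0\le h_1\le\dots\le h_N<1$, be the eigenvalues of $W$. By (\ref{func}) the
numbers $I_j=I(h_j)$ become uniformly distributed. The next lemma is the
Bohr-Sommerfeld rule in the form that I need.

\begin{lemma}\label{bs}
For $h_j$ in a compact subset of $(0,1)$ one has
$I_{j+1}-I_j=1/N+O(N^{-2})$.
\end{lemma}

\begin{proof}
Take a real $\psi\in C_c^\infty(0,1)$ equal to one on an open interval
containing the compact set. Take a circle diffeomorphism $\tilde I$ equal to
$I$ on the support of $\psi$. Put $Q=e(\tilde I(\hat h))$ and
$B=\Op(\psi(h)e(\phi))$. By (\ref{prod})--(\ref{func}),
\[
QB=e(1/N)\,BQ+O(N^{-2}),\qquad B^\dagger B=\psi(\hat h)^2+O(N^{-1}).
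\]
Let $v$ be a combination of eigenvectors with $|I_j-t|\le\ell$, where
$\ell\le1/N$ and this interval lies in the region $\psi=1$. Then
$\|Bv\|=(1+O(1/N))\|v\|$, and
\[
\|(Q-e(t+1/N))Bv\|\le(2\pi\ell+CN^{-2})\,\|Bv\|.
\]
So the interval with center $t+1/N$ and radius $\ell+CN^{-2}$ contains at
least as many $I_j$ as the interval with center $t$ and radius $\ell$.

Suppose two of the $I_j$ were within $3/(4N)$ of each other. Iterating
$cN$ times, with $c$ small, we get disjoint intervals containing two levels
each. This puts $2cN$ levels in an interval of length $c+O(1/N)$, contrary
to uniform distribution. Hence the levels are $3/(4N)$-separated. The case
$\ell=0$ supplies a level within $CN^{-2}$ of $I_j+1/N$, and by separation
it is $I_{j+1}$.
\end{proof}

\paragraph{Good levels.}
Choose a finite union $J\subset(0,1)$ of closed intervals such that
$T'\ne0$ on $J$ and $h^{-1}(J)$ has area at least $1-1/(2b)$. Let
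$\psi\in C_c^\infty(0,1)$ now be a cutoff equal to one near $J$ and
supported where $T'\ne0$. Let $\sigma$ be a smooth even cutoff, equal to
one on $[-1,1]$ and supported in $(-2,2)$. With $\langle t\rangle$ the
distance from $t$ to $\Z$, and $0<\gamma<1/4$, put
\[
\sigma_{k,c}(h)=\sigma\big(c\,k^2\langle k\omega(h)\rangle/\gamma\big).
\]
On compact subsets of $(0,1)$ the derivatives of these functions grow
polynomially in $k$, with exponents independent of $a$ and $b$. Call $j$
\emph{good} if
\[
h_j\in J\quad\hbox{and}\quad\langle k\omega(h_j)\rangle\ge\gamma k^{-2}
\quad\hbox{for }1\le k\le N^\rho ,
\]
where $\rho>0$ is a small absolute constant.

The number of $h_j\in J$ that violate the $k$-th condition is at most
${\rm Tr}\,(\psi\sigma_{k,1})(\hat h)$. Since $\omega'\ne0$ on the support
of $\psi$, (\ref{func}) bounds this by $C\gamma k^{-2}N+O(k^{c}/N)$, with
$C$ independent of $\gamma$ and $c$ absolute. Fix $\rho$ and then $\gamma$
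small enough. For large $N$, at least $(1-1/b)N$ indices are good.

\begin{lemma}\label{normal}
There is a real polynomial $Z(h,\xi)$ in $\xi$, with coefficients bounded
in $C^2[0,1]$ and no constant term, whose linear part is
$\sum_k\xi^k\bar X_k(h)$ for $h\in J$, such that the following holds. Put
\[
\Theta(h,\xi)=-\lambda h/b+Z(h,\xi).
\]
For each $\xi\in{\cal B}$ the eigenphases of $U_\xi$ can be numbered so
that, for all good $j$,
\[
\vartheta_j=N\Theta(h_j,\xi)+O(|\xi|/N)\pmod1 .
\]
\end{lemma}

\begin{proof}
\emph{Composition.} Let $f,g$ be polynomials in $\xi$ with smooth real
coefficients and no constant term. Let $f*g$ be their
Baker-Campbell-Hausdorff series for the Poisson bracket, truncated at
degree $K$ in $\xi$. I claim that on ${\cal B}$
\begin{equation}\label{bch}
\Ex(f)\Ex(g)=\Ex(f*g)+O(|\xi|/N).
\end{equation}
Replace $\xi$ by $t\xi$, and let a dot denote $d/dt$. By Egorov's theorem,
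\[
\dot\Ex(f)\,\Ex(f)^{-1}=2\pi iN\,\Op(Df)+O(|\xi|/N),\qquad
Df=\int_0^1\dot f\circ\Phi_f^s\,ds .
\]
The product $\Ex(f)\Ex(g)$ satisfies the same equation with
$Df+(Dg)\circ\Phi^1_f$ in place of $Df$. By the Baker-Campbell-Hausdorff
identity, this function has the same Taylor polynomial of degree $K$ in
$\xi$ as $D(f*g)$. Integration over $0\le t\le1$ gives (\ref{bch}) with an
additional error $O(N|\xi|^{K+1})$. This is absorbed, since $|\xi|^K\le
N^{-2}$ on ${\cal B}$ for large $N$.

For a polynomial $Y$ of the same kind, Egorov's theorem for $U$ and
(\ref{bch}) now give
\begin{equation}\label{conjug}
\Ex(-Y)\,U_\xi\,\Ex(Y)=\Ex(P)\,U+O(|\xi|/N),\qquad
P=(-Y)*\Big(\sum\xi^kX_k\Big)*(Y\circ\chi^{-1}).
\end{equation}

\emph{Averaging.} Choose the coefficients of $Y$ in order of increasing
degree. The coefficient of a given monomial in $P$ is
$y\circ\chi^{-1}-y+G$. Here $y$ is the corresponding coefficient of $Y$, and
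$G$ is determined by the noise and the earlier choices. Expand
$G=\sum_kG_k(h)e(k\phi)$ on the support of $\psi$, and put
\[
y=\sum_{k\ne0}\frac{(1-\sigma_{k,8})\,\psi\,G_k}{1-e(-k\omega)}\;e(k\phi).
\]
This is smooth and real. The coefficient of $P$ becomes
\begin{equation}\label{rest}
\psi G_0+\Big[(1-\psi)G+\sum_{k\ne0}\sigma_{k,8}\,\psi\,G_k\,e(k\phi)\Big].
\end{equation}
The terms $\psi G_0$ define $Z$, and the brackets define a remainder $R$, so
that $P=Z+R$. For the monomial $\xi^k$ we have $G=X_k$, which gives the
stated linear part.

\emph{The remainder.} Let $\Pi$ project on the eigenvectors of $W$ with good
index. Suppose that a smooth function $\tau(h)$ vanishes at all good $h_j$
and equals one near the support of a function $w$. Then
$\tau(\hat h)\Pi=0$, while $w\tau=w$ and $\{w,\tau\}=0$. By (\ref{prod}) and
(\ref{func}),
\[
\|\Op(w)\Pi\|\le CN^{-2}\|w\|_{C^6}\|\tau\|_{C^{c'}},
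\]
where we may assume $c'\ge6$. For $w=(1-\psi)G$ take a fixed $\tau$ vanishing
on $J$. For the $k$-th term of (\ref{rest}) with $|k|\le N^\rho$, take
$\sigma_{k,2}$ times a fixed cutoff equal to one near the support of
$\psi$. These bounds are summable because $G_k$ decays rapidly. For the
same reason the terms with $|k|>N^\rho$ add up to $O(N^{-2})$. Hence
\[
\|(\Op(P)-Z(\hat h,\xi))\Pi\|\le C|\xi|N^{-2}.
\]
There are $K$ rounds of averaging, and all powers of $k$ involved are
independent of $a,b$. So the number of derivatives of the $X_k$ that has
been used depends on $K$ only.

\emph{Eigenvalues.} Let $\tilde U$ be the left side of (\ref{conjug}), and
put $V=e(NZ(\hat h,\xi))\,U$. Both $Z(\hat h,\xi)$ and $U$ commute with
$\Pi$. Duhamel's formula therefore gives
$\|(V^{-1}\tilde U-1)\Pi\|=O(|\xi|/N)$. Since $V^{-1}\tilde U$ is unitary,
the same bound holds for its adjoint. By polar decomposition,
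$V^{-1}\tilde U$ is within $O(|\xi|/N)$ of a unitary operator that is the
identity on the range of $\Pi$. So $\tilde U$ is that close to a unitary
operator having the eigenvalues $e(N\Theta(h_j,\xi))$, $j$ good. The
eigenvalues of two unitary matrices can be matched within the norm of their
difference \cite{bd}. This proves the lemma.
\end{proof}

The error in Lemma~\ref{normal} is $o(1)$ in units of the mean spacing. It
remains to study the differences
\[
\Delta_{jj'}(\xi)=N\big(\Theta(h_j,\xi)-\Theta(h_{j'},\xi)\big).
\]
Call a pair of distinct good indices \emph{near} if
$|h_j-h_{j'}|<\log N/(N\delta)$, and \emph{far} otherwise.

\begin{lemma}\label{pairs}
{\rm(a)} Let $j,j'$ be a far pair with $|\bar X_1(h_j)-\bar X_1(h_{j'})|\ge
b^{-2}|h_j-h_{j'}|$. The image under $\Delta_{jj'}\bmod1$ of the Gaussian
law, restricted to ${\cal B}$, has density at most $1+o(1)$.

{\rm(b)} Uniformly in $\xi\in{\cal B}$, the number of near pairs with
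$\langle\Delta_{jj'}\rangle\le b/N$ is $o(N)$.
\end{lemma}

\begin{proof}
(a) Fix $\xi^2,\dots,\xi^r$ and put $A=N(\bar X_1(h_j)-\bar X_1(h_{j'}))$.
On ${\cal B}$,
\[
\partial\Delta_{jj'}/\partial\xi^1=A+O(N|\xi|\,|h_j-h_{j'}|)=A\,(1+o(1)),
\]
and $|A|\delta\ge b^{-2}\log N\to\infty$. The density at a point is a sum
over its preimages. These are spaced by $(1+o(1))/|A|=o(\delta)$. So the sum
is $1+o(1)$ times a Riemann sum for the Gaussian density of $\xi^1$.

(b) A near pair lies in one component of $J$. By Lemma~\ref{bs} we may write
$j'=j+l$ with $1\le l\le C\delta^{-1}\log N$, and
$I_{j'}=I_j+l/N+O(l/N^2)$. Regard $\Theta$ as a function of $I$, and put
\[
g_l(I)=N\big(\Theta(I+l/N,\xi)-\Theta(I,\xi)\big).
\]
The condition on the pair implies $\langle g_l(I_j)\rangle\le Cl/N$. Now
$\partial_I^2\Theta=-d\omega/dI+O(|\xi|)$ is bounded away from zero near
$J$, so $|g_l'|$ is comparable to $l$. Thus $I_j$ lies in one of $O(l)$
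intervals of length $O(1/N)$, which leaves $O(l)$ values of $j$. The sum
over $l$ is $O(\delta^{-2}\log^2N)=O(N^\alpha\log^2N)$. This is $o(N)$
because $\alpha<1$.
\end{proof}

Now fix $N_0(b)\ge b^2$. Take it so large that for $N\ge N_0(b)$, for all
admissible $a$ and $\lambda$ and all tame noises, the statements of this
section hold with the following quantities at most $b^{-2}$:
the probability of $\xi\notin{\cal B}$; the two relative errors in
Lemma~\ref{pairs}; $N$ times the error in Lemma~\ref{normal}; the nonlinear
contribution to $\partial Z/\partial\xi^1$ on ${\cal B}$; and the discrepancy
of the points $I_j$.

\section{Application to Mixing Maps}

From now on $a/b\to\beta$, so that $b\to\infty$. The closed orbits fill the
torus, and the level velocities $\bar X(h)$ tend to a constant. However,
the rest point leaves a correction that can be computed. The same
computation gives mixing.

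\paragraph{The rest point.}
Near zero $F(t)=u(t)^3$, where $u$ is an odd analytic diffeomorphism. Use
$u(q)$ and $u(p)$ as coordinates, and apply the method of stationary phase
for a cubic phase in each of them \cite[\S7.7]{horm}. The Jacobian is even
in each variable. The oscillatory integral $\int e(-u^3)\,du$ is positive,
and $\int u\,e(-u^3)\,du$ is $-i$ times a positive number. So for smooth
real $X$ supported near the origin, and $t\to+\infty$,
\begin{equation}\label{airy}
\int X\,e(-tH_\beta)\,dq\,dp\ \sim\
\beta^{-1/3}\Big(c_1X(0)\,t^{-2/3}-ic_2\Lambda_\beta(X)\,t^{-1}\Big)
+\sum_{l\ge4}d_l\,t^{-l/3}.
\end{equation}
Here $c_1,c_2>0$ are absolute. The coefficients $d_l$ and the remainders are
bounded uniformly for $\beta\in[1,2]$.

\paragraph{Mixing.}
I use Kochergin's theorem \cite{koch} in the following form. Consider the
special flow over any irrational rotation of a circle, under a positive roof
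function $\varphi(y)$ that is $C^2$ except at $y=0$. Suppose that $\varphi$,
$\varphi'$ and $\varphi''$ are asymptotic there to $A|y|^{-\kappa}$ and its
derivatives, with $A>0$ and $0<\kappa<1$. Then the flow is mixing.

Along (\ref{flow}) the quantity $q-p$ has positive derivative except at the
origin. So the circle $q-p=1/2$ is a transversal, and every orbit that does
not converge to the origin returns to it. The function
$y=H_\beta\bmod(1+\beta)$ is a smooth coordinate on the transversal. In this
coordinate the return map is $y\mapsto y-\beta$, an irrational rotation.

The return time $\varphi(y)$ is the density of the image under $H_\beta$ of
the area on the strip $|q-p|<1/2$. It is smooth and positive for $y\ne0$.
Near $y=0$ it differs by a smooth function from the inverse Fourier
transform of (\ref{airy}), with $X$ a cutoff equal to one near the origin.
For this $X$ we have $\Lambda_\beta(X)=0$. Hence $\varphi$ is the sum of
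$A|y|^{-1/3}$ with $A>0$, finitely many homogeneous terms of positive degree
(possibly with logarithms), and a $C^2$ function. Kochergin's theorem
applies. The flow, and with it $\chi_\beta$, is mixing.

\paragraph{Level velocities.}
Let $M_X(h)$ be the density of the image of $X\,dq\,dp$ under $h$, so that
$\bar X=M_X/M_1$. For $k\ge1$ the $k$-th Fourier coefficient of $M_X$ is
$\int X\,e(-kbH_{a/b})$. The origin is the only stationary point, so this
coefficient has the expansion (\ref{airy}) with $t=kb$ and with $a/b$ in
place of $\beta$. Stop the expansion with remainder $O((kb)^{-3})$. Each
series $\sum_kk^{-s}e(kh)$, $s>0$, is a polylogarithm and is analytic on
$(0,1)$. Therefore, in $C^1$ on compact subsets of $(0,1)$,
\begin{align*}
M_X(h)=\int X+\Big(\frac ab\Big)^{-1/3}\Big[&2c_1X(0)\,b^{-2/3}
\sum_{k\ge1}\frac{\cos2\pi kh}{k^{2/3}}\\
&+2\pi c_2\,\Lambda_{a/b}(X)\,b^{-1}\big(\tfrac12-h\big)\Big]+O(b^{-4/3}).
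\end{align*}
In particular $M_1\to1$.

By ellipticity the differentials $dX_k(0)$ span the cotangent plane, so some
combination of the $X_k$ has $\Lambda_\beta\ne0$. In case (b) take the
combination given there. After an orthogonal change of the variables $\xi$
it is a multiple of $X_1$. We may assume $\int X_1=0$, since a constant only
rotates the spectrum. Put $s_b=b$ if $X_1(0)=0$, and $s_b=b^{2/3}$
otherwise. In both cases
\begin{equation}\label{vel}
s_b\bar X_1\longrightarrow v\quad\hbox{in }C^1_{\rm loc}(0,1),
\end{equation}
where $v$ is analytic and not constant. In case (b) it is affine.

Let ${\cal O}\subset(0,1)^2$ be the open set on which the divided difference
$(v(h)-v(h'))/(h-h')$ is nonzero. On the diagonal this means $v'(h)\ne0$.
The complement of ${\cal O}$ has measure zero, and in case (b) it is empty.

\paragraph{The limit process.}
Consider the marked point process on $\R\times[0,1]$ with points
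\[
\big(N(N\Theta(h_j,\xi)+u+l),\ h_j\big),\qquad j\hbox{ good},\ l\in\Z,
\]
taken to be empty if $\xi\notin{\cal B}$. By Lemma~\ref{normal}, its
projection to $\R$ arises from the level process by deleting points of
vanishing intensity and moving the others by $o(1)$. So each limit of the
level process is the projection of a subsequential limit ${\cal X}$ of the
marked process. Let $\rho_2$ be the pair measure of ${\cal X}$. There are
three facts to record.

First, $\rho_2\le dx\,dx'\,dh\,dh'$ on $\R^2\times{\cal O}$. Indeed, by
(\ref{vel}) the velocity hypothesis of Lemma~\ref{pairs}(a) holds on compact
subsets of ${\cal O}$ when $b$ is large. After averaging over $u$, each far
pair there contributes at most $(1+o(1))N^{-2}dx\,dx'$. Near pairs contribute
$o(1)$ in total, by Lemma~\ref{pairs}(b). The marks become uniformly
distributed because $M_1\to1$. The bound follows by Fatou's lemma.

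Second, ${\cal X}$ has intensity $dx\,dh$. Fatou's lemma gives the upper
bound. Call a compact interval $S\subset(0,1)$ regular if $v'\ne0$ on it.
Then $S\times S\subset{\cal O}$. By the preceding estimates, the counts in
bounded windows with marks in $S$ have bounded second moments, so their
means converge. The regular intervals cover almost all marks.

Third, the law of ${\cal X}$ is invariant under the maps
\[
(x,h)\longmapsto(x+t_0+t\,v(h),\,h),\qquad t_0,t\in\R .
\]
Invariance in $t_0$ comes from $u$. For $t$, shift $\xi^1$ by $ts_b/N^2$.
This changes the law of $\xi$ by $o(1)$ in total variation. It moves the
point with mark $h_j$ by $ts_b\bar X_1(h_j)+o(1)$, and (\ref{vel}) applies.

By the first fact, $\rho_2$ has a density $g\le1$ on $\R^2\times{\cal O}$. For
almost all $(h,h')$ the vectors $(1,1)$ and $(v(h),v(h'))$ span $\R^2$. By
the third fact, $g$ therefore depends only on $(h,h')$. Let $n_S$ count the
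points of ${\cal X}$ in $[0,L]\times S$, with $S$ regular. Then
\[
0\le{\rm Var}\,n_S=L|S|-L^2\int_{S\times S}(1-g).
\]
Letting $L\to\infty$ shows that $g=1$ on $S\times S$, and so
${\rm Var}\,n_S=L|S|$. If $S,S'$ are disjoint regular intervals with
$S\times S'\subset{\cal O}$, then
\[
L^2\int_{S\times S'}(1-g)=|{\rm Cov}(n_S,n_{S'})|\le L ,
\]
so $g=1$ there too. Hence $\rho_2$ is Lebesgue measure on $\R^2\times{\cal O}$.

Integrating out the marks proves the assertions about the pair measure in
(a) and (b). Finally, let $0\le w\in C_c(\R)$ have integral one. For large
$N$, the number $E R_2[f]-f(0)+\int f$ is the integral of $w(x)f(x-x')$
against the pair measure of the level process. By Fatou's lemma its lower
limit is at least $\int f$. This proves Theorem~\ref{main}. \qed

\section{Zero Mode Approximation}

One might try to save the conjecture by replacing ``mixing'' with
``Anosov'', or by assuming the mass gap outright. In \cite{z1} the masses
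are the eigenvalues of $1-{\cal L}$, where
\[
{\cal L}(Z)=E\big(U_\xi ZU_\xi^\dagger\big),
\]
and the identity matrix is the zero mode. Neither modification is enough.

By a \emph{cat map} I mean a hyperbolic $A\in{\rm SL}(2,\Z)$ with $A\equiv1$
modulo $2$. In every dimension it has a quantization $V$ with
$V^{-1}\Op(f)V=\Op(f\circ A)$ \cite{kr}. On $\T^6=(\T^2)^3$ and
${\cal H}_n^{\otimes3}$, so that $N=n^3$ and $2\pi\hbar n=1$, put
\[
\chi(x_1,x_2,x_3)=(Ax_3,x_1,x_2),\qquad
U(v_1\otimes v_2\otimes v_3)=Vv_3\otimes v_1\otimes v_2 .
\]
This map is Anosov, since $\chi^3=A\times A\times A$. Twisted shifts of this
form are familiar from the Walsh-quantized baker's map \cite{an}. Take as
noise the twelve functions $\cos2\pi q_i$, $\sin2\pi q_i$, $\cos2\pi p_i$,
$\sin2\pi p_i$. Then $\sum\Xi_k^2$ is $4\pi^2$ times the Laplacian.

\begin{theorem}\label{gap}
For this ensemble and any $0<\alpha<1$, the spectral radius of ${\cal L}$ on
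traceless matrices tends to zero. Nevertheless, for every $\xi$, at least
$n(n-1)(n-2)$ of the $n^3$ levels belong to exactly degenerate pairs. Hence
{\rm(\ref{conj})} fails.
\end{theorem}

Thus there is one zero mode, and all other masses tend to one. In
particular, for large $n$ only scalars commute with all the $U_\xi$. The
proof of the degeneracy works for any unitary $V$, and so for nonlinear
Anosov maps in place of $A$.

\begin{proof}
\emph{Degeneracy.} The noise factor is a tensor product
$E_1\otimes E_2\otimes E_3$. Conjugation by $1\otimes E_2\otimes E_3E_2$ turns
$U_\xi$ into the twisted shift with $V'=E_1VE_3E_2$ in place of $V$. Take
three distinct vectors of an eigenbasis of $V'$, with eigenvalues
$z_1,z_2,z_3$. Their six tensor products form two cyclic triples. On the span
of each triple, the eigenvalues are the three cube roots of $z_1z_2z_3$. This
gives the degenerate pairs. It follows that
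$\liminf ER_2[f]\ge2f(0)-\int f$ for $f\ge0$. For narrow $f$ this contradicts
(\ref{conj}).

\emph{The noise on one factor.} Let $g_\xi$, $\xi\in\R^4$, be the noise
Hamiltonian on $\T^2$. Conjugation by $T_k$ translates it:
$T_k^\dagger\Op(g_\xi)T_k=\Op(g_{\xi'})$. Here $\xi'$ is obtained by rotating
the two coordinate planes of $\xi$ through the angles $\pm2\pi k_2/n$ and
$\pm2\pi k_1/n$. The Gaussian law is invariant under this rotation. So the
averaged noise commutes with all these conjugations, and it multiplies each
$T_k$ by a number $\mu(k)$ with $|\mu(k)|\le1$. With ${\rm tr}$ the normalized
trace,
\[
\mu(k)=E\,{\rm tr}\,Y_1,\qquad Y_s=\Ex(sg_{\xi'})\,\Ex(-sg_\xi).
\]
Let $|k|$ be the length of the shortest representative of $k$ modulo $n$. I
claim that $\mu(k)\to0$ uniformly for $|k|\ge\sqrt n$.

Fix $R\ge1$ and put $S=R/(\delta|k|)$, where $\delta=\sqrt\epsilon$. Since
$\alpha<1$ we have $S\to0$. Dilating $\xi$ by $1+s$ changes its law by $O(s)$
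in total variation, so $E\,{\rm tr}\,Y_{1+s}=\mu(k)+O(s)$. Also
$Y_{1+s}=\Ex(g_{\xi'})Y_s\Ex(-g_\xi)$. In the normalized Hilbert-Schmidt
norm, therefore,
\[
|\mu(k)|\le O(S)+E\,\Big\|\frac1S\int_0^SY_s\,ds\Big\|_2 .
\]
By the Trotter estimate and (\ref{comm}),
\[
\|Y_s-\Ex(sg_{\xi'-\xi})\|\le Cns^2|\xi|\,|\xi'-\xi| .
\]
For $s\le S$ the right side has expectation $O(R^2/|k|)$. After this
replacement the squared norm of the average is
${\rm tr}\,\Psi(R\,\Op(g_\zeta))$, where
\[
\Psi(t)=\frac{\sin^2\pi t}{\pi^2t^2},\qquad
\zeta=\frac{n(\xi'-\xi)}{\delta|k|}.
\]
By (\ref{prod}) this equals $\int\Psi(Rg_\zeta(x))\,dx+o(1)$, locally
uniformly in $\zeta$. The Gaussian vector $\zeta$ has bounded covariance, and
for each $x$ the variance of $g_\zeta(x)$ is bounded below. So the integral
has expectation $O(1/R)$. Letting $R\to\infty$ proves the claim.

\emph{The masses.} As in \cite{nonn}, ${\cal L}$ is a weighted permutation,
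here of the basis $T_{k^1}\otimes T_{k^2}\otimes T_{k^3}$. The moduli of its
eigenvalues are the geometric means of the moduli of the weights along its
cycles. On a cycle of traceless matrices, follow one nonzero component $k$.
Once in every three steps it is multiplied by the hyperbolic matrix
$A'=(A^{\rm T})^{-1}$. It suffices to show that $|k|\ge\sqrt n$ for a fraction
of the steps that is bounded below.

Suppose $0<|k|<\sqrt n$, and lift $k$ to $\Z^2$. The product of its stable and
unstable coordinates is a constant times a nonzero integer. So the unstable
coordinate has modulus at least $c/\sqrt n$, and the length of the lifted
vector exceeds $n/3$ within $C\log n$ steps. Each step multiplies the length
by at most $\|A'\|$. Hence, for at least $c\log n$ steps before the first such
time, the length lies between $\sqrt n$ and $n/3$. This gives the required
fraction.
\end{proof}

The noise in Theorem~\ref{gap} is special, since it acts on the three factors
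separately. My last result holds for every noise. It concerns the generating
function of \cite{z1}, taken at the arguments $a_\pm=\pm i$, $b_\pm=\pm3i$ of
that paper:
\[
\hat\Omega_U=\int_0^{2\pi}\frac{d\varphi}{2\pi}\,
\left|\frac{{\rm Det}(1-e^{-3/N}e^{i\varphi}U)}
{{\rm Det}(1-e^{-1/N}e^{i\varphi}U)}\right|^2 .
\]
The zero mode approximation predicts $E\hat\Omega_{U_\xi}\to1+(1-e^{-6})/3$.
In \cite{z2} the cat maps are expressly among the systems for which averaging
is expected to restore the random matrix result.

\begin{theorem}\label{omega}
Let $U$ quantize a cat map of $\T^2$. There is a set of dimensions $N$ of
density one along which $E\hat\Omega_{U_\xi}$ grows faster than any power of
$N$, for every finite family of smooth Hamiltonians and every $0<\alpha<1$.
\end{theorem}

\begin{proof}
Let $t$ be the order of $A$ modulo $2N$. Then $U^t$ commutes with every $T_k$
and is a scalar. So $U$ has an eigenvalue of multiplicity $M\ge N/t$.

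That $t$ is usually small follows as for Carmichael's function \cite{eps}.
Put $D=({\rm Tr}A)^2-4$. For primes $p\nmid2D$, the order of $A$ modulo $p^j$
divides $p^{j-1}\big(p-(\frac Dp)\big)$. For the finitely many other primes it
is $O(p^j)$. Take these numbers for the prime power factors of $2N$. Then $t$
divides their least common multiple, and their product is $O(N\log N)$.

Fix a prime $\ell\nmid2D$. Each prime $p\equiv1$ modulo $4D\ell$ that divides
$N$ contributes a number divisible by $\ell$. By the theorems of Dirichlet and
of Tur\'an and Kubilius, almost all $N$ have $(c+o(1))\log\log N/(\ell-1)$
such prime factors, where $c>0$ depends only on $D$. Use all $\ell\le L$. For
almost all $N$ the product then exceeds the least common multiple by a factor
of at least $(\log N)^{c_L+o(1)}$, where
\[
c_L=c\sum_{\ell\le L,\ \ell\nmid2D}\frac{\log\ell}{\ell-1}\longrightarrow\infty
\qquad(L\to\infty).
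\]
Hence $M\ge\log^2N$ on a set of density one.

An eigenphase $\theta$ of $e^{i\varphi}U_\xi$ contributes to the integrand of
$\hat\Omega$ the factor
\[
e^{-2/N}\,\frac{\cosh(3/N)-\cos\theta}{\cosh(1/N)-\cos\theta}.
\]
The fraction is always at least one. It is at least four if $|\theta|\le1/N$
and $N$ is large. For a small constant $c'$ depending on the noise, the event
$|\xi|\le c'N^{-2}$ implies $\|U_\xi-U\|\le1/(4N)$. This event has probability
at least $c''N^{-2r}$. On it, for $\varphi$ in an arc of length $1/N$, at least
$M$ eigenphases satisfy $|\theta|\le1/N$, again by \cite{bd}. The integrand is
nonnegative, so
\[
E\hat\Omega_{U_\xi}\ge c'''\,N^{-2r-1}\,4^{\log^2N}.\qedhere
\]
\end{proof}

This last divergence comes from rare values of $\xi$ and does not by itself
contradict (\ref{conj}). In Theorems~\ref{main} and~\ref{gap}, by contrast,
the level process fails to converge to the sine process even in law. A correct
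noise-averaged conjecture must therefore exclude the maps of
Theorem~\ref{main} and the ensemble of Theorem~\ref{gap}. If it is to cover
cat maps, its proof cannot pass through the convergence of the untruncated
expectation of $\hat\Omega$.

\end{document}
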